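# Minimax-Optimal Data-driven Projection for Smooth Families of Linear and Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven projection methods solve a large linear program (LP) or convex quadratic program (QP) on a learned $k$-dimensional subspace. Pseudo-dimension bounds compare this subspace with the best one of the same dimension, but they do not say whether either is good. We determine the gap to the true optimum when the problem data depend smoothly on $d$ parameters, $r$ of which enter the constraint matrix. We assume bounded feasible regions, uniform slack at the origin in the varying constraints, and a $\mu$-strongly convex objective, with $\mu=0$ allowed. After normalization, the worst-case gap over all problem sizes is, up to universal constants,
$$\varepsilon_k=\min\{k^{-2/(d+r)},\ \mu^{-r/d}k^{-2/d}\}.$$
For $d\ge2$, the span of the solutions of $k$ random instances attains this rate in expectation, without knowledge of the parameters. Given $N$ training instances with their parameters, the minimax gap is of order $\varepsilon_k+N^{-2/\max\{d,2\}}$. We also treat solution matching, input-aware projections, and semidefinite constraints.

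## 1 Introduction

LPs and convex QPs are often solved many times with related data, as in planning, control and portfolio selection. Projection methods reduce the cost of each solve by substituting $x=Py$, where $P\in\mathbb R^{n\times k}$ and $k\ll n$. Any solver can handle the projected problem, and its solution maps back to a feasible point. For an instance $\pi=(Q,c,A,b)$, write $\ell(P,\pi)$ for the projected optimal value and $\mathrm{OPT}(\pi)$ for the original one.

Sakaue and Oki (2024) proposed learning $P$ from sampled LPs. Nguyen and Nguyen (2025) extended this approach to convex QPs with $m$ constraints and proved a pseudo-dimension bound of $O(nk\min\{m,k\log m\})$. For an empirical risk minimizer $\hat P$, these results control the first term of
$$\mathbb E_\pi[\ell(\hat P,\pi)-\mathrm{OPT}(\pi)]=\mathbb E_\pi[\ell(\hat P,\pi)-\ell(P^*,\pi)]+\mathbb E_\pi[\ell(P^*,\pi)-\mathrm{OPT}(\pi)],$$
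where $P^*$ is the best projection with $k$ columns. The second term remains uncontrolled. Moreover, computing $\hat P$ is a nonconvex problem, and the sample bound grows with $n$.

A user of the method needs the left-hand side to be small. How many columns does this take, and how many samples? Some structure is necessary for any answer. We use the structure of multiparametric programming: the instances are driven by $d$ parameters, such as prices, demands or initial states. All of $Q$, $c$, $A$ and $b$ may vary.

**Contributions.** Our results concern normalized instances with slack at the origin (Assumption 1) and families with bounded first and second derivatives (Definition 1). The constraint matrix depends on $r\le d$ of the parameters, and $Q\succeq\mu I$ with $0\le\mu\le1$. We assume neither nondegeneracy nor continuity of the solution.

1. We show that the worst-case gap of the best $k$-column projection is $\Theta(\varepsilon_k)$, with constants independent of $d$, $r$, $\mu$ and $k$ (Theorems 2 and 3). The upper bound holds for all $n$ and $m$. Up to a factor $2^{O(d)}$, accuracy $\varepsilon$ therefore takes
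$$k=\varepsilon^{-d/2}\max\{\mu,\varepsilon\}^{-r/2}$$
columns. When $r=d$, this is $\varepsilon^{-d}$ for LPs and $\varepsilon^{-d/2}$ for QPs with $\mu=1$. When $A$ is fixed, strong convexity does not change the rate.
2. For $d\ge2$, we attain the optimal rate by using the solutions of $k$ sampled instances as the columns (Theorem 1). The guarantee extends to every distribution on normalized instances, at the price of twice its mean distance from a smooth family.
3. We determine the minimax gap jointly in the numbers of samples and columns, for learners that also observe the parameters (Theorem 4).
4. In Section 6, we obtain the sharp rate for solution matching and an input-aware method with an optimality certificate, both for $d\ge2$. We also give a lower bound for projection-generating networks with an affine output layer, and an extension to semidefinite constraints.

The number of columns is exponential in $d$. Theorem 3 shows that this cannot be avoided, even for affine families.

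**Technical challenges and overviews.** Solving the instances on a parameter grid of mesh $\varepsilon$ gives $O(1/\varepsilon)^d$ columns. To do better, first-order errors must cancel. This is difficult because optimal solutions can jump, and the optimal value is in general neither convex nor concave in the parameters.

We proceed in three steps. First, we bound the quality of a mixture of stored solutions by a game in dimension $d$ (Lemma 2). Strong convexity pays for the variation of $A$ in this bound. Second, we assign to each training instance the adversary's strategy in the game that leaves this instance out. After a change of variables, these strategies place the poorly served instances in disjoint ellipsoids (Lemma 3). Third, we compare volumes.

The lower bound must hold for arbitrary subspaces, including those that exploit cancellation between columns. We build constraints from Fourier features so that every near-optimal point is close to one vertex of a simplex, and then apply a trace inequality.

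## 2 Related Works

**Projection methods for LPs and QPs.** Random projections were analyzed by Vu, Poirion and Liberti (2018) and d'Ambrosio et al. (2020). Learned projections were studied through uniform convergence by Sakaue and Oki (2024), Iwata and Sakaue (2025), and Nguyen and Nguyen (2025). Ye and Bennouna (2026), building on Ye, Amin and Ozdaglar (2026), learn exact compressions from sampled optimizers. Their feasible region is fixed, and their guarantee depends on the dimension spanned by the reachable optimizers. That dimension can be of order $n$ even with one parameter.

**Approximate parametric optimization.** If only the linear cost varies affinely, or only the right-hand side does, the value function is concave or convex. The exponent $d/2$ is then the classical one for approximating convex bodies (Dudley 1974; Bronshtein and Ivanov 1975). It also appears in approximate solution paths (Giesen et al. 2012) and their multiparameter versions (Blechschmidt, Giesen and Laue 2015). Bemporad and Filippi (2006) interpolate stored solutions of jointly convex problems. Helfrich et al. (2021) and Nemesch et al. (2026) study multiplicative approximation for parametric costs and right-hand sides, respectively. To our knowledge, the sharp rate under joint variation of all the data, and in particular its dependence on $r$ and $\mu$, is new.

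**Reduced basis methods.** Spans of stored solutions, called snapshots, are standard in model reduction. Binev et al. (2011) compare greedily chosen snapshots with Kolmogorov widths. Haasdonk, Salomon and Wohlmuth (2012) give reduced models with a posteriori bounds for variational inequalities.

**Borrowed ideas.** Our change of variables is that of Minty (1962), and Dudley's construction is its special case for convex functions. Exact penalties, leave-one-out analysis and trace bounds on rank are standard tools. The lower bound adapts the Fourier representation of the Gaussian kernel (Rahimi and Recht 2007). The auxiliary parameter $\gamma$ below was suggested by the Tikhonov perturbation of Nguyen and Nguyen (2025).

## 3 Backgrounds on Convex Analysis

Norms are Euclidean for vectors and spectral for matrices. For $M\succ0$, let $\|x\|_M^2=x^\top Mx$. We use two classical theorems in Euclidean space.

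**Minimax theorem** (Sion 1958). *A continuous convex–concave function on a product of nonempty compact convex sets satisfies $\min\max=\max\min$. Every pair of optimal strategies is a saddle point.*

**Fixed-point theorem** (Kakutani 1941). *A correspondence from a nonempty compact convex set to itself has a fixed point if its graph is closed and its values are nonempty and convex.*

A set is *$\rho$-separated* if its pairwise distances are at least $\rho$. The balls of radius $\rho$ around a maximal $\rho$-separated subset cover the whole set. Hence a ball of radius $R$ in $\mathbb R^d$ has a $\rho$-separated subset with at least $(R/\rho)^d$ points.

We use Minty's change of variables through the inequality
$$\delta^\top g+2\|\delta\|_M^2\le2\big\|\delta+\tfrac14M^{-1}g\big\|_M^2,\tag{1}$$
which follows by expanding the square.

## 4 Problem Settings

### 4.1 Original QPs and Projected QPs

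Fix a compact convex subset $X$ of the unit ball of $\mathbb R^n$ with $0\in X$. It encodes the constraints shared by all instances, such as $x\ge0$. For $\pi=(Q,c,A,b)$, where $A$ has rows $a_1,\dots,a_m$, put
$$f_\pi(x)=\tfrac12x^\top Qx+c^\top x,\qquad h_{\pi,l}(x)=a_l^\top x-b_l.$$
The original and projected values are
$$\mathrm{OPT}(\pi)=\min\{f_\pi(x)\mid x\in X,\ Ax\le b\},$$
$$\ell(P,\pi)=\min\{f_\pi(Py)\mid Py\in X,\ APy\le b\}.$$
Only the range of $P$ matters, so we do not require full column rank.

**Assumption 1** (Regularity conditions). *Every instance satisfies $Q\succeq0$, $b\ge\mathbf 1$ and $\mathrm{OPT}(\pi)\ge-1$.* We write $\Pi$ for the set of such instances.

**Remark 1.** Nguyen and Nguyen (2025) assume a feasible origin, a bounded feasible region and a bounded optimal value. We rescale their two bounds to $1$. Our one addition is uniform slack at the origin in the constraints $Ax\le b$, also rescaled to $1$. The constraints in $X$ need no slack. Section 6.3 shows that the addition cannot be dropped.

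### 4.2 Smooth Families of Instances

Let $\Theta$ be the closed unit ball of $\mathbb R^d$, where $d\ge1$. Write $\theta=(\theta^A,\theta^B)\in\mathbb R^r\times\mathbb R^{d-r}$.

**Definition 1.** For $0\le r\le d$ and $\mu\in[0,1]$, a *$(d,r,\mu)$-family* is a $C^2$ map $\varphi:\Theta\to\Pi$ such that:

1. $Q(\theta)\succeq\mu I$;
2. $A(\theta)$ depends only on $\theta^A$;
3. along every unit direction, the first and second derivatives of $Q$, $c$, each $a_l$ and each $b_l$ have norm at most $1$.

A derivative bound $L\ge1$ can be absorbed by enlarging $\Theta$ to radius $L$. This changes only the volume estimates below, and it multiplies our upper bounds by at most $L^2$.

We measure the distance between instances, and from an instance to a family, by
$$\mathrm{dist}(\pi,\pi')=\max_{x\in X}|f_\pi(x)-f_{\pi'}(x)|+\max_{x\in X,\,l}|h_{\pi,l}(x)-h_{\pi',l}(x)|,$$
$$\eta_\varphi(\pi)=\min_{\theta\in\Theta}\mathrm{dist}(\pi,\varphi(\theta)).$$

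**Object of study.** We study
$$\mathrm{gap}(P,\pi)=\ell(P,\pi)-\mathrm{OPT}(\pi)\in[0,1].$$
For $k\ge1$, let $\varepsilon_k=\min\{k^{-2/(d+r)},\mu^{-r/d}k^{-2/d}\}$, omitting the second term if $\mu=0$. Equivalently, $\varepsilon_k\in(0,1]$ is the solution of
$$k\,\varepsilon_k^{d/2}\max\{\mu,\varepsilon_k\}^{r/2}=1.\tag{2}$$

## 5 Optimality Guarantees for Input-Agnostic Projections

### 5.1 Penalizing the Constraints and Mixing Solutions

Define the violation and the penalized objective by
$$\mathrm{vio}_\pi(x)=\max\{0,\max_lh_{\pi,l}(x)\},\qquad F_\pi=f_\pi+\mathrm{vio}_\pi.$$
Note that $|F_\pi-F_{\pi'}|\le\mathrm{dist}(\pi,\pi')$ on $X$.

**Lemma 1.** *For every $\pi\in\Pi$ and every $P$, we have $\ell(P,\pi)=\min\{F_\pi(x)\mid x\in X\cap\mathrm{range}(P)\}$.*

*Proof.* The minimum is at most $\ell(P,\pi)$, because $F_\pi=f_\pi$ at feasible points. Conversely, take $x\in X\cap\mathrm{range}(P)$, and put $s=\mathrm{vio}_\pi(x)$ and $x'=x/(1+s)$. Since $Ax\le b+s\mathbf1\le(1+s)b$, the point $x'$ is feasible. Convexity and $f_\pi(0)=0$ give
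$$f_\pi(x)\ge(1+s)f_\pi(x')\ge f_\pi(x')-s,$$
where the last step uses $f_\pi(x')\ge-1$. Thus $\ell(P,\pi)\le f_\pi(x')\le F_\pi(x)$. ∎

Fix a $(d,r,\mu)$-family. Write $f(x,\theta)$, $h_l(x,\theta)$, $\mathrm{vio}(x,\theta)$ and $F(x,\theta)$ for the functions of $\varphi(\theta)$. For $x,x'\in X$, Definition 1 gives two properties.

- **(S1)** The first and second derivatives of $f(x,\cdot)$ and $h_l(x,\cdot)$ along unit directions are at most $2$ in absolute value. In particular, the first-order Taylor error over a step $\Delta$ is at most $\|\Delta\|^2$.
- **(S2)** $|(\nabla_\theta h_l(x,\theta)-\nabla_\theta h_l(x',\theta))^\top\Delta|\le\|\Delta^A\|\,\|x-x'\|$.

For $\gamma\in(0,1]$, put $\nu=\mu+\gamma$ and
$$M=\mathrm{diag}\big((2+\tfrac1{2\nu})I_r,\ 2I_{d-r}\big).$$
Since $\nu\le2$, we have
$$(\det M)^{1/d}\le\tfrac92\,\nu^{-r/d}.\tag{3}$$

A *record* is any pair $(t_j,x_j)\in\Theta\times X$. Its *summary* is the triple $(t_j,v_j,p_j)$, where $v_j=F(x_j,t_j)$ and $p_j=\nabla_\theta f(x_j,t_j)$. For a finite nonempty list $S$ of triples, define
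$$\Phi_j(\theta,u)=v_j+(p_j+u)^\top(\theta-t_j)+\|\theta-t_j\|_M^2,$$
$$U_S(\theta)=\min_\lambda\max_{\|u\|\le2}\sum_j\lambda_j\Phi_j(\theta,u)=\max_{\|u\|\le2}\min_j\Phi_j(\theta,u).\tag{4}$$
Here $\lambda$ ranges over probability vectors, and the second equality is the minimax theorem. Neither $n$ nor $m$ appears in this game.

**Lemma 2** (Mixing). *For any finite list of records, any probability vector $\lambda$ and any $\theta\in\Theta$, the point $\bar x=\sum_j\lambda_jx_j$ satisfies*
$$F(\bar x,\theta)\le\frac\gamma2+\max_{\|u\|\le2}\sum_j\lambda_j\Phi_j(\theta,u).$$

*Proof.* Put $\Delta_j=\theta-t_j$ and $V=\sum_j\lambda_j\|x_j-\bar x\|^2$. Then $V\le\sum_j\lambda_j\|x_j\|^2\le1$. Strong convexity and Taylor expansion at $t_j$ give
$$f(\bar x,\theta)\le\sum_j\lambda_j\big[f(x_j,t_j)+p_j^\top\Delta_j+\|\Delta_j\|^2\big]-\frac\mu2V.\tag{5}$$
For the constraints, we expand at $\theta$ and then apply (S2):
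$$h_l(x_j,\theta)\le h_l(x_j,t_j)+\nabla_\theta h_l(\bar x,\theta)^\top\Delta_j+\|\Delta_j^A\|\,\|x_j-\bar x\|+\|\Delta_j\|^2.$$
The product of norms is at most $\|\Delta_j^A\|^2/(2\nu)+\nu\|x_j-\bar x\|^2/2$. Averaging over $j$ and using (S1) gives
$$h_l(\bar x,\theta)\le\sum_j\lambda_j\Big[\mathrm{vio}(x_j,t_j)+\|\Delta_j\|^2+\frac{\|\Delta_j^A\|^2}{2\nu}\Big]+2\Big\|\sum_j\lambda_j\Delta_j\Big\|+\frac\nu2V.$$
The right-hand side is nonnegative and independent of $l$, so it also bounds $\mathrm{vio}(\bar x,\theta)$. Add this bound to (5) and use $(\nu-\mu)V\le\gamma$. ∎

### 5.2 Counting the Poorly Served Instances

The next lemma is the main step. It requires no relation among the triples.

**Lemma 3** (Leave-one-out packing). *Let $M\succeq2I$ be any symmetric matrix, and let $N\ge1$. Let $S$ consist of $N+1$ triples $(t_i,v_i,p_i)$ with $t_i\in\Theta$, $v_i\in\mathbb R$ and $\|p_i\|\le2$. Put*
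$$e_i=\min\big\{1,\ \max\{0,\ U_{S\setminus i}(t_i)-v_i\}\big\}.$$
*Then $\sum_ie_i^{d/2}\le4^d\sqrt{\det M}$. In particular, for $d\ge2$,*
$$\frac1{N+1}\sum_ie_i\le16(\det M)^{1/d}N^{-2/d}.$$

*Proof.* Let $u_i$ attain the last maximum in (4) for $U_{S\setminus i}(t_i)$. Set
$$g_i=u_i-p_i,\qquad\omega_i=t_i+\tfrac14M^{-1}g_i.$$
Since $\|g_i\|\le4$ and $M\succeq2I$, we have $\|\omega_i\|\le3/2$.

Take $i\ne j$ with $e_i,e_j>0$, and let $\delta=t_i-t_j$. Triple $j$ is available in the game for $i$, and triple $i$ is available in the game for $j$. Hence
$$v_i+e_i\le v_j+(p_j+u_i)^\top\delta+\|\delta\|_M^2,$$
$$v_j+e_j\le v_i-(p_i+u_j)^\top\delta+\|\delta\|_M^2.$$
Adding cancels $v_i$ and $v_j$. By (1),
$$e_i+e_j\le\delta^\top(g_i-g_j)+2\|\delta\|_M^2\le2\|\omega_i-\omega_j\|_M^2.$$
It follows that $\|\omega_i-\omega_j\|_M\ge(\sqrt{e_i}+\sqrt{e_j})/2$.

The open ellipsoids $\{\omega:\|\omega-\omega_i\|_M<\sqrt{e_i}/2\}$ are therefore disjoint. They lie in the Euclidean ball of radius $2$, so
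$$\sum_i(\sqrt{e_i}/2)^d(\det M)^{-1/2}\le2^d.$$
This is the first claim. The second follows from the power mean inequality. ∎

For the matrix $M$ of Section 5.1 with $\gamma=\varepsilon_N$, equations (2) and (3) give
$$\frac1{N+1}\sum_ie_i\le72\,\varepsilon_N\qquad(d\ge2).\tag{6}$$

### 5.3 The Snapshot Method and the Upper Bounds

> **Algorithm 1: the snapshot method.**
> **Input:** instances $\pi_1,\dots,\pi_k$.
> 1. Compute an optimal solution $x_j$ of each $\pi_j$, using a fixed measurable tie-breaking rule.
> 2. Return $\hat P=[x_1,\dots,x_k]$.

**Theorem 1.** *Let $\mathcal D$ be any distribution on $\Pi$, and let $\pi_1,\dots,\pi_k,\pi$ be independent draws from $\mathcal D$. For every $(d,r,\mu)$-family $\varphi$ with $d\ge2$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{gap}(\hat P,\pi)\le73\,\varepsilon_k+2\,\mathbb E\,\eta_\varphi(\pi).$$

*Proof.* Put $\pi_{k+1}=\pi$ and $\gamma=\varepsilon_k$. Let $x_i$ be the selected solution of $\pi_i$, and let $t_i$ attain $\eta_i=\eta_\varphi(\pi_i)$. Let $S$ list the summaries of the records $(t_i,x_i)$, and let $P_{-i}$ have the columns $x_j$ for $j\ne i$.

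Let $\bar x$ be the mixture attaining $U_{S\setminus i}(t_i)$. Lemmas 1 and 2 give
$$\ell(P_{-i},\pi_i)\le F_{\pi_i}(\bar x)\le U_{S\setminus i}(t_i)+\gamma/2+\eta_i.$$
Also $v_i\le F_{\pi_i}(x_i)+\eta_i=\mathrm{OPT}(\pi_i)+\eta_i$. Since every gap is at most $1$,
$$\mathrm{gap}(P_{-i},\pi_i)\le e_i+\gamma/2+2\eta_i.$$
Average over $i$, apply (6), and take expectations. By exchangeability, every gap on the left has the same distribution as $\mathrm{gap}(\hat P,\pi)$. ∎

Algorithm 1 does not use $\varphi$, $d$, $r$ or $\mu$. Its guarantee is therefore the infimum of this bound over all such families.

We can also serve every member of a family with a single projection.

**Theorem 2.** *For every $(d,r,\mu)$-family $\varphi$ and every $k\ge1$, there is $P\in\mathbb R^{n\times k}$ with $\mathrm{gap}(P,\varphi(\theta))\le288\,\varepsilon_k$ for all $\theta\in\Theta$.*

*Proof sketch.* We take a net in the variable $\omega$ of Lemma 3. A fixed-point argument supplies one mixture of records for each net point. Inequality (1) shows that these mixtures answer every strategy $u$ at every $\theta$. The full proof is in Appendix A.1. ∎

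### 5.4 Lower Bound for Arbitrary Projections

**Lemma 4.** *Let $x_1,\dots,x_n$ be a basis of $\mathbb R^n$, let $X=\mathrm{conv}\{0,x_1,\dots,x_n\}$, and let $\varepsilon>0$. For each $i\le n$, suppose that $x_i$ is feasible for an instance $\pi_i$, and that the affine function*
$$G_i(x)=\nabla f_{\pi_i}(x_i)^\top(x-x_i)+\tfrac14h_{\pi_i,i}(x)$$
*vanishes at $x_i$ and is at least $\varepsilon$ at every other vertex of $X$. Then $x_i$ is the unique optimum of $\pi_i$, and every $P$ with $k$ columns satisfies*
$$\frac1n\sum_i\mathrm{gap}(P,\pi_i)\ge\varepsilon\Big(1-\frac kn\Big).$$

*Proof.* If $x=\sum_j\lambda_jx_j$ is feasible for $\pi_i$, then
$$f_{\pi_i}(x)-f_{\pi_i}(x_i)\ge G_i(x)\ge\varepsilon(1-\lambda_i).$$
This proves the first claim. Write the solution recovered through $P$ for $\pi_i$ as $\sum_j\Lambda_{ij}x_j$. The matrix $\Lambda$ is nonnegative with row sums at most $1$, so its eigenvalues have modulus at most $1$. Its rank is at most $k$, so at most $k$ eigenvalues are nonzero. Hence $\mathrm{tr}\,\Lambda\le k$, and summing over $i$ proves the second claim. ∎

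**Theorem 3.** *For all $d,k\ge1$, $0\le r\le d$ and $\mu\in[0,1]$, there are a simplex $X\subset\mathbb R^{2k}$, an affine $(d,r,\mu)$-family $\varphi$ with $m=2k$, $Q=\mu I$ and $b=\mathbf1$, and points $t_1,\dots,t_{2k}\in\Theta$, such that every $P$ with $k$ columns satisfies*
$$\frac1{2k}\sum_i\mathrm{gap}(P,\varphi(t_i))\ge2^{-16}\varepsilon_k.$$

For $\mu=0$, these instances are LPs.

*Proof sketch.* The cost separates parameters at distance of order $\sqrt\varepsilon$. In the first $r$ coordinates, the constraints separate parameters at distance of order $\sqrt{\varepsilon(\mu+\varepsilon)}$. They do so through Fourier features of amplitude $\sqrt{\varepsilon/(\mu+\varepsilon)}$, for which the quadratic term charges only $O(\varepsilon)$. Lemma 4 then applies. The full proof is in Appendix A.2. ∎

### 5.5 The Minimax Rate in Samples and Columns

Consider a possibly randomized learner that knows $n,m,X,d,r,\mu$. It receives $N\ge1$ pairs $(\theta_j,\varphi(\theta_j))$, where the $\theta_j$ are independent draws from an unknown distribution $\mathcal T$ on $\Theta$. It returns $\hat P$ with $k$ columns and is tested on a fresh $\theta\sim\mathcal T$. Define
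$$\mathcal R(N,k)=\sup_{n,m,X}\ \inf_{\text{learner}}\ \sup_{\varphi,\mathcal T}\ \mathbb E\,\mathrm{gap}(\hat P,\varphi(\theta)),$$
where $\varphi$ ranges over $(d,r,\mu)$-families.

**Theorem 4.** *For all $d,r,\mu,N,k$ as above,*
$$2^{-17}\big(\varepsilon_k+N^{-2/\max\{d,2\}}\big)\le\mathcal R(N,k)\le288\big(\varepsilon_k+N^{-2/\max\{d,2\}}\big).$$

*Proof sketch.* For the upper bound, fit a family to the sample and apply Theorem 2 to it. Lemma 3 bounds the fitting error at a fresh parameter. For the lower bound, combine Theorem 3 with a family that hides independent optimal vertices in disjoint parameter regions. The full proof is in Appendix A.3. ∎

We make no efficiency claim for the learner in this proof. For $d\ge2$, however, Algorithm 1 on $\min\{N,k\}$ samples already attains the minimax rate if $N\ge k$, if $r=0$, or if $\mu=1$.

## 6 Extension to Other Settings

### 6.1 Learning to Match the Optimal Solution

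For $\mu>0$, Nguyen and Nguyen (2025) consider the loss $\ell_{\rm match}(P,\pi)=\|x^*-Py^*\|^2$, where $x^*$ and $y^*$ solve the original and projected problems.

**Corollary 1.** *Let $d\ge2$ and $\mu\in(0,1]$, and put $\kappa_k=\min\{1,\mu^{-1-r/d}k^{-2/d}\}$. For every distribution supported on a $(d,r,\mu)$-family, Algorithm 1 has expected matching loss at most $146\kappa_k$. For some such distribution, every $k$-column projection has expected matching loss at least $2^{-20}\kappa_k$.*

The proof is in Appendix B.1.

### 6.2 Input-aware Projections

Suppose that the parameters are observed and that the family can be differentiated at the training parameters. The game (4) then selects a column for each new instance. A second game certifies its quality.

**Theorem 5.** *Let $d\ge2$, and let $\theta_1,\dots,\theta_N,\theta$ be i.i.d. parameters of a $(d,r,\mu)$-family. One can store an optimal solution and $3d+1$ numbers for each training instance so that the following holds. Two games of the form (4), which use only $\theta$ and the stored numbers, produce:*

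1. *the weights of a convex combination $\bar x$ of at most $d+1$ stored solutions;*
2. *an interval that always contains both $\mathrm{OPT}(\varphi(\theta))$ and the one-column value $\ell(\bar x,\varphi(\theta))$, and whose expected length is at most $147\varepsilon_N$.*

The proof is in Appendix B.2. A network that generates the projection needs a comparably large stock of directions in its last layer.

**Corollary 2.** *For all $d,r,\mu,k$ and $W$, there is a distribution on an affine $(d,r,\mu)$-family with the following property. Every network that outputs $k$ columns as an affine function of $W$ last-layer neurons has expected gap at least $2^{-16}\varepsilon_{k(W+1)}$, whatever its depth and activations.*

*Proof.* The output has the form $P_0+\sum_{i=1}^Wz_i(\pi)P_i$. Its range lies in that of the fixed matrix $[P_0,\dots,P_W]$. Apply Theorem 3 with $k(W+1)$ columns. ∎

### 6.3 Conic and Integer Programs

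The proofs of Theorems 1 and 2 do not require finitely many rows. A semidefinite constraint $\sum_ix_iA_i(\theta)\preceq B(\theta)$ is the system of rows
$$\sum_ix_i\,w^\top A_i(\theta)w\le w^\top B(\theta)w,\qquad\|w\|=1.$$
Both theorems therefore hold for such constraints, with the same constants, when $B(\theta)\succeq I$ and the remaining conditions of Assumption 1 and Definition 1 hold for these rows.

Neither slack nor convexity can be dropped, even for $d=1$. Let $X=\mathrm{conv}\{0,\mathbf e_1,\dots,\mathbf e_n\}$, take the objective $-\sum_jx_j$, and fix distinct $t_1,\dots,t_n\in[-1,1]$. Consider either of the following systems.

- The rows $\pm(\theta-t_j)x_j\le0$ for all $j$, which have no slack at the origin.
- The two rows $\sum_j(2\pm t_j)x_j\le2\pm\theta$, together with $x\in\{0,1\}^n$.

At $\theta=t_i$, the optimum is $\mathbf e_i$ and every feasible point is a multiple of it. A $k$-dimensional subspace contains at most $k$ of the vectors $\mathbf e_i$, so its average gap is at least $1-k/n$.

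## 7 Conclusion and Future Works

For smooth families of LPs and convex QPs with slack at the origin, we determined the minimax optimality gap of data-driven projections up to universal constants. The rate depends on the number of parameters and does not grow with the size of the program. Strong convexity improves it only when the constraint matrix varies. For $d\ge2$, sampled solutions already form a projection of optimal worst-case order.

Two questions remain open. Which rates hold when the variation of $A$ has low rank? For LPs with a varying constraint matrix, can an efficient learner attain Theorem 4 with $N\ll k$ and without observing the parameters?

## References

Bemporad, A.; and Filippi, C. 2006. An algorithm for approximate multiparametric convex programming. *Computational Optimization and Applications* 35.

Binev, P.; Cohen, A.; Dahmen, W.; DeVore, R.; Petrova, G.; and Wojtaszczyk, P. 2011. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis* 43.

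Blechschmidt, K.; Giesen, J.; and Laue, S. 2015. Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. *ICML*.

Bronshtein, E. M.; and Ivanov, L. D. 1975. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

d'Ambrosio, C.; Liberti, L.; Poirion, P.-L.; and Vu, K. 2020. Random projections for quadratic programs. *Mathematical Programming* 183.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Giesen, J.; Müller, J.; Laue, S.; and Swiercy, S. 2012. Approximating concavely parameterized optimization problems. *NeurIPS*.

Haasdonk, B.; Salomon, J.; and Wohlmuth, B. 2012. A reduced basis method for parametrized variational inequalities. *SIAM Journal on Numerical Analysis* 50.

Helfrich, S.; Herzel, A.; Ruzika, S.; and Thielen, C. 2021. An approximation algorithm for a general class of multi-parametric optimization problems. arXiv:2109.10076.

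Iwata, T.; and Sakaue, S. 2025. Learning to generate projections for reducing dimensionality of heterogeneous linear programming problems. *ICML*.

Kakutani, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.

Nemesch, L.; Ruzika, S.; Thielen, C.; and Wittmann, A. 2026. Approximation algorithms for right-hand-side parametric linear programming problems. arXiv:2611.09378.

Nguyen, A. T.; and Nguyen, V. A. 2025. Provably data-driven projection method for quadratic programming. arXiv:2509.04524.

Rahimi, A.; and Recht, B. 2007. Random features for large-scale kernel machines. *NeurIPS*.

Sakaue, S.; and Oki, T. 2024. Generalization bound and learning methods for data-driven projections in linear programming. *NeurIPS*.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8.

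Vu, K.; Poirion, P.-L.; and Liberti, L. 2018. Random projections for linear programming. *Mathematics of Operations Research* 43.

Ye, Y.; Amin, S.; and Ozdaglar, A. 2026. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551.

Ye, Y.; and Bennouna, O. 2026. Solving linear and integer programs faster using data. arXiv:2605.25635.

## A Proofs for Section 5

### A.1 Proof of Theorem 2

Put $\gamma=288\varepsilon_k$. We may assume $\gamma\le1$, since every gap is at most $1$.

**The net.** Let $\mathcal N$ be a maximal subset of the Euclidean ball of radius $3/2$ that is $(\sqrt\gamma/2)$-separated in $\|\cdot\|_M$. The open $M$-balls of radius $\sqrt\gamma/4$ around its points are disjoint and lie in the Euclidean ball of radius $2$. By (3) and (2),
$$|\mathcal N|\le(64/\gamma)^{d/2}\sqrt{\det M}\le(288/\gamma)^{d/2}\nu^{-r/2}\le k.$$

**The columns.** For a record with summary $(t,v,p)$, put $\alpha=v-p^\top t+\|t\|_M^2$ and $z=(\alpha,p,t)$. Its payoff is
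$$\Phi_z(\theta,u)=\alpha+(p-2Mt)^\top\theta+u^\top(\theta-t)+\|\theta\|_M^2.$$
This formula is affine in $z$ and in $u$ separately, and it makes sense for all $\theta\in\mathbb R^d$. Let $K$ be the convex hull of the vectors $z$ of all records. It is compact, because $\Theta\times X$ is compact and $z$ depends continuously on the record.

Fix $\omega\in\mathcal N$. For $z=(\alpha,p,t)\in K$ and $\|u\|\le2$, let
$$\vartheta(z,u)=2\omega-t-\tfrac12M^{-1}(u-p).$$
The correspondence
$$(z,u)\mapsto\arg\min_{z'\in K}\Phi_{z'}(\vartheta(z,u),u)\ \times\ \arg\max_{\|u'\|\le2}\Phi_z(\vartheta(z,u),u')$$
has nonempty convex values and a closed graph. Let $(z_\omega,u_\omega)$ be a fixed point, write $z_\omega=(\alpha_\omega,p_\omega,t_\omega)$, and put $\theta_\omega=\vartheta(z_\omega,u_\omega)$. Then
$$\Phi_{z_\omega}(\theta_\omega,u)\le\Phi_z(\theta_\omega,u_\omega)\quad\text{for all }z\in K,\ \|u\|\le2.\tag{7}$$
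Set $g_\omega=u_\omega-p_\omega-2M(\theta_\omega-t_\omega)$. The definition of $\vartheta$ gives
$$\omega=\theta_\omega+\tfrac14M^{-1}g_\omega.$$
Write $z_\omega$ as a finite mixture of records, and let $x_\omega\in X$ be the same mixture of their points. The columns of $P$ are the $x_\omega$, padded with zero columns if necessary.

**The guarantee.** Fix $\theta\in\Theta$ and an optimal solution $x^*$ of $\varphi(\theta)$. The record $(\theta,x^*)$ has summary $(\theta,v,p)$ with $v=\mathrm{OPT}(\varphi(\theta))$. Let $z\in K$ be its vector.

Given $\|u\|\le2$, put $g=u-p$. The point $\theta+\frac14M^{-1}g$ has norm at most $3/2$, so it is within $M$-distance $\sqrt\gamma/2$ of some $\omega\in\mathcal N$. With $\delta=\theta-\theta_\omega$, exact expansion gives
$$\Phi_{z_\omega}(\theta,u)=\Phi_{z_\omega}(\theta_\omega,u)+(u+u_\omega-g_\omega)^\top\delta+\|\delta\|_M^2,$$
$$\Phi_z(\theta_\omega,u_\omega)=v-(p+u_\omega)^\top\delta+\|\delta\|_M^2.$$
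Combining these with (7) and (1), we obtain
$$\Phi_{z_\omega}(\theta,u)-v\le\delta^\top(g-g_\omega)+2\|\delta\|_M^2\le2\big\|\theta+\tfrac14M^{-1}g-\omega\big\|_M^2\le\gamma/2.$$

Such an $\omega$ exists for every $u$. By the minimax theorem, some probability vector $\lambda$ on $\mathcal N$ satisfies
$$\max_{\|u\|\le2}\sum_\omega\lambda_\omega\Phi_{z_\omega}(\theta,u)\le v+\gamma/2.$$
The sum is the payoff of a finite mixture of records. Lemma 2 gives $F(\sum_\omega\lambda_\omega x_\omega,\theta)\le v+\gamma$, and Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 3

In this proof, set
$$n=2k,\qquad\varepsilon=2^{-15}\varepsilon_k,\qquad\nu=\mu+\varepsilon,\qquad s=\sqrt{\varepsilon/\nu},\qquad\tau=32\sqrt{\varepsilon\nu}.$$
Then $0<s\le1$, $\mu s^2\le\varepsilon$ and $s\tau=32\varepsilon$.

**Parameters.** In the balls of radius $1/\sqrt2$ of $\mathbb R^r$ and $\mathbb R^{d-r}$, take maximal subsets that are $\sqrt2\tau$-separated and $4\sqrt\varepsilon$-separated, respectively. A zero-dimensional ball is a single point. The product of the two subsets lies in $\Theta$, and its size is at least
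$$(2\tau)^{-r}(32\varepsilon)^{-(d-r)/2}\ge(2^{12}\varepsilon)^{-d/2}\nu^{-r/2}\ge8^{d/2}2^{-r/2}k\ge2k.$$
Here we used $\nu\le2\max\{\mu,\varepsilon_k\}$ and (2). Choose distinct points $t_1,\dots,t_n$ from this product.

**Features.** Let $\sigma$ be uniform on $[0,1]$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^r$. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^2$-valued functions of $(\sigma,\xi)$. With $\beta_j=\sigma\xi^\top t_j^A/\tau$, define unit vectors $\psi_j\in\mathcal H$ and linear maps $Y_i:\mathcal H\to\mathbb R^r$ by
$$\psi_j=(\cos\beta_j,\sin\beta_j),\qquad Y_i\psi=\mathbb E\big[\xi\,\langle(\sin\beta_i,-\cos\beta_i),\psi\rangle\big].$$
Cauchy–Schwarz gives $|w^\top Y_i\psi|\le\|w\|\,\|\psi\|$, so $\|Y_i\|\le1$.

Let $\delta_{ij}=(t_i^A-t_j^A)/\tau$. Then $Y_i\psi_j=\mathbb E[\xi\sin(\sigma\xi^\top\delta_{ij})]$. Integrating first over $\sigma$ yields
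$$\delta_{ij}^\top Y_i\psi_j=\mathbb E[1-\cos(\xi^\top\delta_{ij})]=1-e^{-\|\delta_{ij}\|^2/2}.\tag{8}$$

**The family.** Put
$$x_j=\tfrac12(t_j,\ s\psi_j,\ s\mathbf e_j)\in\mathbb R^d\oplus\mathcal H\oplus\mathbb R^n.$$
These vectors are linearly independent, and $\|x_j\|^2\le3/4$. Identify their span isometrically with $\mathbb R^n$, and let $X=\mathrm{conv}\{0,x_1,\dots,x_n\}$. Take $Q=\mu I$ and $b=\mathbf1$. Define $c$ and the $n$ rows by their values on the basis:
$$c(\theta)^\top x_j=-\tfrac38+\tfrac14\big(\|t_j\|^2-2\theta^\top t_j\big)-\tfrac\mu2\|x_j\|^2,$$
$$a_i(\theta)^\top x_j=1+\tfrac s2(\theta^A-t_j^A)^\top Y_i\psi_j.$$
Both are affine in $\theta$, and the rows depend only on $\theta^A$.

Write a vector of the span as $x=(x^{(1)},x^{(2)},x^{(3)})$. Along a unit direction $w$, the derivatives of $c$ and $a_i$ are the functionals
$$x\mapsto-w^\top x^{(1)},\qquad x\mapsto(w^A)^\top Y_ix^{(2)}.$$
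Both have norm at most $1$. Moreover, $c(\theta)^\top x_j\ge-\frac38-\frac14-\frac38=-1$, so $f\ge-1$ on $X$. We have therefore defined a $(d,r,\mu)$-family.

**The margins.** Let $\pi_i=\varphi(t_i)$. Every row of $\pi_i$ takes the value $1$ at $x_i$. Thus $x_i$ is feasible and $G_i(x_i)=0$. We also have
$$f_{\pi_i}(x_j)=-\tfrac38+\tfrac14\big(\|t_j-t_i\|^2-\|t_i\|^2\big),$$
$$\nabla f_{\pi_i}(x_i)^\top(x-x_i)=f_{\pi_i}(x)-f_{\pi_i}(x_i)-\tfrac\mu2\|x-x_i\|^2.$$
For $j\ne i$, the bound $\|x_j-x_i\|^2\le(\|t_j-t_i\|^2+6s^2)/4$ and (8) give
$$G_i(x_j)\ge\tfrac18\|t_j-t_i\|^2+4\varepsilon\big(1-e^{-\|\delta_{ij}\|^2/2}\big)-\tfrac34\varepsilon.$$
If $t_j^B\ne t_i^B$, the first term is at least $2\varepsilon$. Otherwise $\|\delta_{ij}\|^2\ge2$, and the second term is at least $2\varepsilon$. In both cases $G_i(x_j)\ge\varepsilon$. At the remaining vertex,
$$G_i(0)=\tfrac38+\tfrac14\|t_i\|^2-\tfrac\mu8\big(\|t_i\|^2+2s^2\big)-\tfrac14\ge\tfrac18-\tfrac\varepsilon4\ge\varepsilon.$$
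Lemma 4 now gives an average gap of at least $\varepsilon/2=2^{-16}\varepsilon_k$. ∎

### A.3 Proof of Theorem 4

**Upper bound.** Fix $n,m,X$. The $(d,r,\mu)$-families form a subset of a separable space of continuous maps, so they contain a sequence that is dense among them in the uniform norm. The learner takes the first member $\hat\varphi$ of this sequence with
$$\mathrm{dist}(\hat\varphi(\theta_j),\varphi(\theta_j))\le1/N\quad\text{for all }j\le N.$$
It returns a projection $\hat P$ for $\hat\varphi$ given by Theorem 2, fixed in advance for each member of the sequence.

Let $U^0$ be the value (4) for the triples $(\theta_j,0,0)$ and $M=2I$. With $\Delta_j=\theta-\theta_j$,
$$U^0(\theta)=\min_\lambda\Big\{2\Big\|\sum_j\lambda_j\Delta_j\Big\|+2\sum_j\lambda_j\|\Delta_j\|^2\Big\}.$$
Fix $x\in X$. Let $D(\theta)$ be the difference between the two families in $f(x,\theta)$, or in one of the $h_l(x,\theta)$. By (S1), its first and second derivatives along unit directions are bounded by $4$. Expanding each $D(\theta_j)$ at $\theta$ and averaging gives
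$$|D(\theta)|\le\frac1N+4\Big\|\sum_j\lambda_j\Delta_j\Big\|+2\sum_j\lambda_j\|\Delta_j\|^2$$
for every $\lambda$. Hence $\mathrm{dist}(\hat\varphi(\theta),\varphi(\theta))\le2/N+4U^0(\theta)$.

By Lemma 1, the gaps of two instances differ by at most twice their distance. Since every gap is at most $1$,
$$\mathrm{gap}(\hat P,\varphi(\theta))\le288\varepsilon_k+4/N+8\min\{1,U^0(\theta)\}.$$
Lemma 3 and exchangeability give $\mathbb E\min\{1,U^0(\theta)\}\le32N^{-2/\max\{d,2\}}$, where for $d=1$ we use $e_i\le e_i^{1/2}$. The upper bound follows.

**Lower bound.** Theorem 3 gives $\mathcal R(N,k)\ge2^{-16}\varepsilon_k$. It remains to prove the term in $N$.

Let $J=N$ if $d\ge2$, and $J=1$ if $d=1$. Put $\rho=J^{-1/d}/4$ and $\varepsilon=\rho^2/48$. Choose $2\rho$-separated points $t_1,\dots,t_J$ in the ball of radius $1/2$. The functions
$$\chi_j(\theta)=\max\{0,\ 1-\|\theta-t_j\|^2/\rho^2\}^3$$
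are $C^2$, and at most one of them is nonzero at any point. Their first and second derivatives along unit directions are at most $6/\rho^2$ in absolute value.

Let $n=m=2k$, $x_i=\sqrt\varepsilon\,\mathbf e_i$ and $X=\mathrm{conv}\{0,x_1,\dots,x_n\}$. Draw independent uniform labels $l_1,\dots,l_J\in\{1,\dots,n\}$. Define
$$Q=\mu I,\qquad c^\top x_i=-\tfrac12,\qquad a_l^\top x_i=1+8\varepsilon\,\mathbb 1[i\ne l],$$
$$b_l(\theta)=1+8\varepsilon\Big(1-\sum_{j:\,l_j=l}\chi_j(\theta)\Big).$$
Since $48\varepsilon/\rho^2=1$, this is a $(d,r,\mu)$-family for every choice of labels.

The instance at $t_j$ depends only on $l=l_j$, and we call it $\pi_l$. The point $x_l$ is feasible for $\pi_l$, with row $l$ tight. For $i\ne l$,
$$G_l(x_i)=2\varepsilon-\mu\varepsilon\ge\varepsilon,\qquad G_l(0)=\tfrac14-\mu\varepsilon\ge\varepsilon.$$
By Lemma 4, every $P$ with $k$ columns has average gap at least $\varepsilon/2$ on $\pi_1,\dots,\pi_n$.

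Let $\mathcal T$ put mass $1/(2N)$ on each $t_j$ and the remaining mass on a boundary point of $\Theta$, where all the $\chi_j$ vanish. Each $t_j$ is absent from the training sample with probability $(1-1/(2N))^N\ge1/2$. Conditional on its absence, $l_j$ is uniform and independent of $\hat P$. The expected gap, averaged over the labels, is therefore at least
$$J\cdot\frac1{2N}\cdot\frac12\cdot\frac\varepsilon2=\frac{N^{-2/\max\{d,2\}}}{6144}.$$
Some choice of labels attains at least this average. The larger of our two lower bounds is at least their mean, which completes the proof. ∎

## B Proofs for Section 6

### B.1 Proof of Corollary 1

By (2), $\kappa_k=\min\{1,\varepsilon_k/\mu\}$. Strong convexity and the diameter of $X$ give $\ell_{\rm match}\le\min\{4,\ 2\,\mathrm{gap}/\mu\}$. The upper bound follows from Theorem 1.

For the lower bound, take the uniform distribution on the instances of Appendix A.2, and let $\Lambda$ be as in Lemma 4. The third block of coordinates shows that
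$$\ell_{\rm match}(P,\pi_i)\ge s^2(1-\Lambda_{ii})^2/4.$$
Since $\mathrm{tr}\,\Lambda\le n/2$, Jensen's inequality bounds the average from below by $s^2/16$. Finally, $s^2=\varepsilon/(\mu+\varepsilon)\ge2^{-16}\kappa_k$. ∎

### B.2 Proof of Theorem 5

Take $\gamma=\varepsilon_N$. For $\zeta\ge0$ with $\sum_l\zeta_l\le1$, let
$$\mathcal L(x,\zeta,\theta)=f(x,\theta)+\zeta^\top h(x,\theta),$$
so that $F=\max_\zeta\mathcal L$. By Lemma 1, an optimal solution $x_j$ of $\varphi(\theta_j)$ minimizes $F(\cdot,\theta_j)$ over $X$. The minimax theorem gives $\zeta^j$ such that $(x_j,\zeta^j)$ is a saddle point with value $v_j=\mathrm{OPT}(\varphi(\theta_j))$.

Store the summary $(\theta_j,v_j,p_j)$ and the vector
$$q_j=\sum_l\zeta^j_l\,\nabla_\theta h_l(x_j,\theta_j),\qquad\|q_j\|\le2.$$
Let $U$ and $U^-$ be the values (4) for the triples $(\theta_j,v_j,p_j)$ and $(\theta_j,-v_j,-q_j)$, respectively.

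**Upper endpoint.** An optimal $\lambda$ for $U(\theta)$ gives $\ell(\bar x,\varphi(\theta))\le U(\theta)+\gamma/2$, by Lemmas 1 and 2. Once $\sum_j\lambda_j\theta_j$ is fixed, the minimization over $\lambda$ is an LP with $d+1$ equality constraints. It therefore has an optimal solution with at most $d+1$ nonzero weights.

**Lower endpoint.** Fix $x\in X$ and put $\Delta_j=\theta-\theta_j$. The saddle property and strong convexity give
$$\mathcal L(x,\zeta^j,\theta_j)\ge v_j+\tfrac\mu2\|x-x_j\|^2.$$
Expand $f(x,\cdot)$ at $\theta$ and $h(x,\cdot)$ at $\theta_j$, and apply (S2). For every $j$,
$$\begin{aligned}F(x,\theta)&\ge v_j+\tfrac\mu2\|x-x_j\|^2+(\nabla_\theta f(x,\theta)+q_j)^\top\Delta_j-\|\Delta_j^A\|\,\|x-x_j\|-2\|\Delta_j\|^2\\&\ge v_j+(\nabla_\theta f(x,\theta)+q_j)^\top\Delta_j-\|\Delta_j\|_M^2-2\gamma.\end{aligned}$$
The second step bounds the product of norms as in Lemma 2 and uses $\|x-x_j\|^2\le4$. Taking $u=-\nabla_\theta f(x,\theta)$ in (4) gives $F(x,\theta)\ge-U^-(\theta)-2\gamma$. Minimizing over $x$ gives the same lower bound for $\mathrm{OPT}(\varphi(\theta))$.

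**Length.** Return the interval
$$[-U^-(\theta)-2\gamma,\ U(\theta)+\gamma/2]\cap[-1,0].$$
For the analysis, append the triples of the test instance to the two lists. The length is at most $5\gamma/2+e+e^-$, where $e$ and $e^-$ are its leave-one-out errors in the sense of Lemma 3. By (6) and exchangeability, the expected length is at most $(2.5+144)\varepsilon_N\le147\varepsilon_N$. ∎
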